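# Probabilistic Dominance Is Fixed-Parameter Tractable on Multitrees and Quasi-Linear on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bigot, Fargier, Mengin and Zanuttini showed that the probability of dominance in a tree-structured probabilistic CP-net over $n$ binary variables can be computed in time $O(2^{2k^2}n)$, where $k$ is the number of variables on which the two outcomes differ. We prove that on all acyclic networks the problem is fixed-parameter tractable in the number of directed paths joining these $k$ variables. It is therefore fixed-parameter tractable in $k$ alone on all multitrees (directed-path singly connected networks), whatever their in-degree and treewidth. On trees we lower the running time to $O(n+k\log^2k)$. Hardness results show that $k$ alone does not suffice on general acyclic networks, and that a doubly exponential dependence on $k$ is to be expected when the in-degree is unbounded.

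## 1 Introduction

Conditional preference networks, or CP-nets [Boutilier *et al.*, 2004], describe ordinal preferences over a combinatorial domain by local rules. Drawing these rules at random gives probabilistic CP-nets (PCP-nets), a model of an imperfectly known user or of a population. The basic query asks for the probability that one outcome dominates another.

Bigot *et al.* [2013, Theorem 1] answer this query on tree-structured networks in time $O(2^{2k^2}n)$, and they leave richer structures for future work. Cornelio *et al.* [2021] propose a tractable approximation of dominance. We know of no published improvement on the exact bound.

More is known for deterministic CP-nets. Dominance is polynomial on polytrees of bounded in-degree. It is NP-complete on *multitrees*, the acyclic graphs with at most one directed path between any two variables [Brafman and Domshlak, 2003, Boutilier *et al.*, 2004]. The polynomial algorithms count how often each variable can change its value. Such counts are insufficient in the presence of undirected cycles, because different parts of the network may need the same changes in different orders.

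Our main result (Theorem 1) handles these ordering constraints. If $\rho$ directed paths join the variables on which the outcomes differ, we reduce the query to queries on networks with at most $17\rho$ variables. The table shows the consequences, together with a separate algorithm for trees.

| Structure | Running time | Limitation |
|---|---|---|
| acyclic | fixed-parameter in $\rho$ | #P-hard for $k=2$ |
| multitree | $O(\lvert\mathcal N\rvert+nk)+2^{2^{O(k)}}$ | #P-hard for $k=O(\log\lvert\mathcal N\rvert)$ |
| multitree, bounded in-degree | $O(nk)+2^{O(k^2)}$ | #P-hard [Bigot *et al.*, 2013] |
| tree | $O(n+k\log^2k)$ | the input has size $\Theta(n)$ |

Sections 2 and 3 recall CP-nets and PCP-nets. Section 4 presents the reduction and the algorithms, including one based on treewidth. It then treats the deterministic case and proves the hardness results. Section 5 concludes.

## 2 Background

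We consider a set $\mathcal V$ of $n$ variables with domain $\{0,1\}$. An *outcome* assigns a value to each of them.

**Conditional Preference Networks** A CP-net $N$ consists of an acyclic directed graph on $\mathcal V$, called its *structure*, and a *table* for each variable $X$. We write $\mathsf{pa}(X)$ and $\mathsf{ch}(X)$ for the parents and children of $X$. We view the table as a function $f_X:\{0,1\}^{\mathsf{pa}(X)}\to\{0,1\}$, where $f_X(u)$ is the *less* preferred value of $X$ given $u$. The table of a root is a constant. The table of a variable with one parent is a constant, the identity or the negation.

A structure is a *tree* if each variable has at most one parent, so forests are included. It is a *polytree* if it has no undirected cycle. Trees are polytrees, and polytrees are multitrees.

**Dominance** A *worsening flip* changes the value of one variable $X$ to $f_X(u)$, where $u$ is the current assignment to its parents. The net *entails* $o\succ o'$ if a nonempty sequence of such flips leads from $o$ to $o'$. This never happens for $o=o'$ [Boutilier *et al.*, 2004], so we assume $o\ne o'$. We rename values so that $o$ is the all-zero outcome, and we put
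$$\delta_X=o'[X],\qquad D=\{X\mid\delta_X=1\},\qquad k=|D|.$$

We record a sequence of flips as the word $w$ over $\mathcal V$ that lists the flipped variables. The value of $X$ after a prefix is the parity of its number of occurrences in that prefix. The word is *legal for $X$* if every flip of $X$ is worsening and $X$ ends with value $\delta_X$. This depends only on $f_X$ and on the restriction of $w$ to $\{X\}\cup\mathsf{pa}(X)$. A *witness* is a word that is legal for every variable. Thus $N$ entails $o\succ o'$ exactly when it has a witness.

## 3 Probabilistic CP-Nets

**Definition 1** (PCP-net [Bigot *et al.*, 2013]). *A PCP-net $\mathcal N$ consists of a structure and, for each $X$ and each assignment $u$ to $\mathsf{pa}(X)$, the probability that $f_X(u)=1$. Drawing all entries independently gives a random CP-net. We write $p_{\mathcal N}(o\succ o')$ for the probability that it entails $o\succ o'$.*

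Tables are given explicitly, and $|\mathcal N|$ is their total size. Like Bigot *et al.*, we charge unit cost for arithmetic operations. A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $F(\kappa)|\mathcal N|^{O(1)}$, where $\kappa$ is the parameter and $F$ is computable.

**Definition 2** (path counts). *Let $a_X$ be the number of directed paths from a variable of $D$ to $X$, and $b_X$ the number from $X$ to a variable of $D$. Let $t_X=\min(a_X,b_X)$, and let $\rho$ be the number of directed paths with both ends in $D$. Paths of length zero are included.*

These numbers satisfy
$$a_X=\delta_X+\sum_{Y\in\mathsf{pa}(X)}a_Y,\qquad b_X=\delta_X+\sum_{Z\in\mathsf{ch}(X)}b_Z,\qquad \rho=\sum_{X\in D}a_X=\sum_{X\in D}b_X.\tag{1}$$
Exactly $a_Xb_X$ of the $\rho$ paths pass through $X$, so $t_X\le\sqrt\rho$.

**Example 1.** *Let $A,B$ be roots with table $1$. Let $X,Y$ be children of both, with $f_X=A\wedge\neg B$ and $f_Y=B\wedge\neg A$. Put all four variables in $D$. This is a multitree with $\rho=8$. Either leaf alone can reach its target. However, $X$ needs $A$ to flip before $B$, and $Y$ needs the opposite, so there is no witness. The leaf-by-leaf test of Bigot et al. [2013, Proposition 3] therefore does not extend to multitrees.*

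## 4 Complexity of Dominance Testing

We first show that a small amount of information about the tables decides whether a witness exists. The algorithms then compute the distribution of this information.

### 4.1 Construction

The first step bounds the number of flips. The argument through the children is due to Brafman and Domshlak [2003]. We add a parity argument, so that only paths with an end in $D$ are counted.

**Proposition 1.** *Let $w$ be a shortest witness. Between two consecutive flips of a variable $X$, some parent of $X$ flips and some child of $X$ flips. Moreover, $X$ flips at most $2t_X$ times.*

*Proof.* The two flips give $X$ opposite values, so the assignment to its parents has changed between them. If no child flipped between them, deleting both would leave a shorter witness.

Let $c_X$ be the number of flips of $X$. We have shown that $c_X\le1+\sum_{Y\in\mathsf{pa}(X)}c_Y$. Assume inductively that $c_Y\le2a_Y$ for all parents $Y$. Then $c_X\le1+2(a_X-\delta_X)$ by (1). If $\delta_X=1$, this is less than $2a_X$. If $\delta_X=0$, then $c_X$ is even, and again $c_X\le2a_X$. The same induction on children gives $c_X\le2b_X$. □

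**Pruning** A variable with $t_X=0$ is outside $D$ and does not occur in a shortest witness. We delete every such variable and substitute $0$ for it in the tables of its children. For every choice of tables, this preserves the existence of a witness. It also preserves $\rho$ and the path counts of the remaining variables. Two graph searches find the variables to delete, so pruning takes time $O(|\mathcal N|)$. Until Section 4.5, we assume that it has been done.

**Chains** A *relay* is a variable outside $D$ with exactly one parent and exactly one child. All other variables are *junctions*. A *chain* is a maximal directed path $C=R_0\to R_1\to\dots\to R_\ell$ of relays. It leads from one junction to another. By (1), its relays share the same path counts, which we denote by $a_C,b_C,t_C$.

**Proposition 2.** *There are at most $2\rho$ junctions, and $\sum_Ct_C\le3\rho$.*

*Proof.* Let $\mathrm{in}_X$ and $\mathrm{out}_X$ be the numbers of parents and children of $X$. Summing the recurrence for $b$ gives $\sum_Xb_X=k+\sum_X\mathrm{in}_Xb_X$. Combining this with $\rho=\sum_X\delta_Xb_X$, and arguing symmetrically for $a$, we get
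$$\sum_X(\mathrm{in}_X+\delta_X-1)\,b_X=\sum_X(\mathrm{out}_X+\delta_X-1)\,a_X=\rho-k.$$
After pruning, each variable outside $D$ has a parent and a child, so all coefficients are nonnegative. With $\epsilon_X=\mathrm{in}_X+\mathrm{out}_X+2\delta_X-2$, adding the two sums yields
$$\sum_X\epsilon_Xt_X\le2(\rho-k).$$

A junction in $D$ has degree $\epsilon_X$. A junction outside $D$ has $\epsilon_X\ge1$ and degree $\epsilon_X+2\le3\epsilon_X$. Since every $t_X\ge1$, there are at most $k+2(\rho-k)\le2\rho$ junctions.

If a chain $C$ leads from junction $U$ to junction $V$, then $a_C=a_U\le a_V$ and $b_C=b_V\le b_U$. Hence $2t_C\le t_U+t_V$. Distinct chains use distinct edges, so $2\sum_Ct_C\le\sum_X3\epsilon_Xt_X\le6\rho$. □

Only the lengths of the chains remain unbounded. A chain acts as a buffer, which lets its last variable run ahead of its first one or lag behind it. Two truncated counts describe this freedom exactly.

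**Definition 3** (type). *In a CP-net, a chain $C=R_0\to\dots\to R_\ell$ has type "blocked" if one of $f_{R_1},\dots,f_{R_\ell}$ is constant. Otherwise, let $\iota$ of these tables be identities and $\nu$ be negations. The type is then $(\min(\iota,2t_C),\min(\nu,2t_C))$.*

The table of $R_0$ plays no part in the type.

**Proposition 3.** *Let $N'$ be obtained from $N$ by replacing a chain $R_0\to\dots\to R_\ell$, $\ell\ge1$, with a chain of the same type and possibly different length. Suppose the new chain has the same first and last variables, and that the table of $R_0$ is kept. Then $N$ has a witness if and only if $N'$ does.*

*Proof.* The replacement preserves all path counts, so by symmetry one direction suffices. Let $w$ be a shortest witness for $N$.

By Proposition 1, the flips of $R_{i-1}$ and $R_i$ alternate for each $1\le i\le\ell$. Both variables flip an even number of times. Hence all relays of the chain flip the same number $c\le2t_C$ of times. If $c=0$, then $w$ is also a witness for $N'$. This covers blocked chains, since a variable with a constant table flips at most once.

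Now let $c\ge2$. Of the two alternating words, $(R_{i-1}R_i)^c$ is legal for $R_i$ exactly when $f_{R_i}$ is the identity. The word $(R_iR_{i-1})^c$ is legal exactly when $f_{R_i}$ is the negation.

Write $(i,j)$ for the $j$-th flip of $R_i$, where $1\le j\le c$. Let $\Gamma$ be the graph on these flips with the following arcs, whenever both ends exist:

- $(i,j)\to(i,j+1)$ for every $i$;
- $(i-1,j)\to(i,j)$ and $(i,j)\to(i-1,j+1)$, if $i\ge1$ and $f_{R_i}$ is the identity;
- $(i,j)\to(i-1,j)$ and $(i-1,j)\to(i,j+1)$, if $i\ge1$ and $f_{R_i}$ is the negation.

The word $w$ respects these arcs. Conversely, any ordering that respects them produces the appropriate alternating words, and so is legal for $R_1,\dots,R_\ell$.

No arc decreases $j$, and the arcs within one value of $j$ form an oriented path. So $\Gamma$ is acyclic for every sequence of identities and negations. A step from $R_{i-1}$ to $R_i$ increases $j$ exactly at a negation, and a step back increases $j$ exactly at an identity. Therefore
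$$(0,j)\text{ reaches }(\ell,j')\iff j'\ge j+\nu,\qquad(\ell,j)\text{ reaches }(0,j')\iff j'\ge j+\iota.\tag{2}$$
Since $1\le j,j'\le2t_C$, these conditions depend only on the type.

Build the graph $\Gamma'$ for the new chain, with the same $c$. By (2), $\Gamma$ and $\Gamma'$ have the same reachability relation on the flips of the two end variables. Delete $R_1,\dots,R_{\ell-1}$ from $w$, and add $\Gamma'$ to the linear order of the remaining flips.

The resulting graph is acyclic. Indeed, $\Gamma'$ is acyclic, and every path of $\Gamma'$ between two flips of the end variables goes forward in $w$. Take a topological order of this graph. It is legal for the variables of the new chain after $R_0$, because it respects $\Gamma'$. For every other variable, its restriction to that variable and its parents is the same as in $w$. It is thus a witness for $N'$. □

The *short form* of a blocked chain is $R_0$ followed by one relay with a constant table. The short form of a chain of type $(\iota',\nu')$ is $R_0$ followed by $\iota'$ identities and $\nu'$ negations. A short form has at most $4t_C+1\le5t_C$ variables. Propositions 2 and 3 now give the following.

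**Proposition 4.** *Replacing every chain by its short form preserves the existence of a witness and leaves at most $17\rho$ variables. For a given structure and given outcomes, the resulting CP-net is determined by the tables of the junctions, the table of the first relay of each chain, and the types of the chains.*

### 4.2 Efficient Dominance Testing

**Theorem 1.** *Let $\mathcal N$ be an acyclic PCP-net in which, after pruning, every variable has at most $d$ parents. Then $p_{\mathcal N}(o\succ o')$ can be computed in time*
$$O(|\mathcal N|+n\sqrt\rho)+2^{O(2^d\rho)}.$$
*In particular:*

1. *The problem is FPT in $\rho$. It is also FPT in $k+\lambda$, where $\lambda\ge1$ bounds the number of directed paths between any two variables.*
2. *On multitrees it is FPT in $k$, with running time $O(|\mathcal N|+nk)+2^{2^{O(k)}}$.*
3. *On multitrees of bounded in-degree, the running time is $O(nk)+2^{O(k^2)}$.*

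*Proof.* Prune the net, compute the path counts by (1), and find the chains.

For a chain $C=R_0\to\dots\to R_\ell$, let $\alpha_i$ and $\beta_i$ be the probabilities that $f_{R_i}$ is the identity and the negation, respectively. Put
$$Q(z)=\prod_{i=1}^{\ell}(\alpha_i+\beta_iz).$$
The chain is blocked with probability $1-Q(1)$. The coefficient of $z^\nu$ is the probability that it is unblocked with $\nu$ negations and $\ell-\nu$ identities.

The lowest $2t_C$ and highest $2t_C$ coefficients therefore give the probabilities of all unblocked types except $(2t_C,2t_C)$, which receives the remaining mass. There are at most $4t_C+2$ possible types. Multiplying the factors one by one, and keeping only these coefficients, gives the distribution of the type in time $O((\ell+1)t_C)$. Over all chains this is $O(n\sqrt\rho)$.

Now enumerate the data listed in Proposition 4. By Proposition 2:

- the tables of the junctions contain at most $2^{d+1}\rho$ bits;
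- the tables of the first relays contain at most $6\rho$ bits;
- there are at most $\prod_C(4t_C+2)\le\prod_C2^{3t_C}\le2^{9\rho}$ choices of types.

These tables and types depend on disjoint sets of entries, so the probability of each combination is a product of known numbers. For each combination, build the CP-net of Proposition 4 and search the graph of worsening flips on its at most $2^{17\rho}$ outcomes. Return the total probability of the combinations for which $o'$ is reached. This proves the general bound.

After pruning, each parent of $X$ contributes at least $1$ to $a_X$, and $b_X\ge1$. Hence $d\le\max_Xa_X\le\rho$. Also $\rho\le\lambda k^2$, which gives item 1. In a multitree, $\rho\le k^2$ and $a_X\le k$, which gives items 2 and 3. □

Every probability computed above is that of an event on the table entries. For rational inputs, these numbers have the product of the input denominators as a common denominator. The algorithm is therefore also FPT in bit complexity.

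Bigot *et al.* suggest extending their work through treewidth. Proposition 1 gives such an extension, in which $k$ and $\rho$ may be arbitrarily large. The *moral graph* joins each variable to its parents, and joins any two parents of a common child. Combining treewidth with a bound on the changes per variable is an idea from deterministic planning [Brafman and Domshlak, 2006].

**Theorem 2.** *Let $\theta$ be the treewidth of the moral graph of the pruned net, and let $\tau=\max_Xt_X$. Then $p_{\mathcal N}(o\succ o')$ can be computed in time $O(|\mathcal N|)+F(\theta,\tau)\,n$ for a computable function $F$.*

*Proof.* For fixed $\theta$, a tree decomposition of width $\theta$ can be found in linear time [Bodlaender, 1996]. We may take it rooted and binary, with $O(n)$ bags $B_i$. Assign each variable to one bag that contains it and its parents.

Call a word *small* if no letter occurs more than $2\tau$ times. Let $V_i$ be the union of the bags at or below node $i$. Consider the small words over $V_i$ that are legal for all variables assigned at or below $i$, and let $\Sigma_i$ be the set of their restrictions to $B_i$. By Proposition 1, a witness exists exactly when this set is nonempty at the root.

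A small word $v$ over $B_i$ belongs to $\Sigma_i$ if and only if:

- it is legal for the variables assigned to $i$; and
- for each child $j$ of $i$, it agrees on $B_i\cap B_j$ with some word of $\Sigma_j$.

Necessity follows by restriction. For sufficiency, two words that agree on their common alphabet are restrictions of a single word: align the common letters, and concatenate the pieces lying between them. Use this to merge $v$ with a suitable word over $V_j$, for each child $j$ in turn. At each step the common alphabet is $B_i\cap B_j$.

So $\Sigma_i$ is a function of the tables assigned to $i$ and the sets $\Sigma_j$ of its children. These arguments are independent, and their ranges are bounded in terms of $\theta$ and $\tau$. The distributions of all the $\Sigma_i$ can therefore be computed bottom-up by enumeration. □

### 4.3 The Tree-Structured Case

On trees, the dependence on $k$ can be made quasi-linear. We use the fast Fourier transform, which multiplies polynomials of degree $m$ in $O(m\log m)$ operations. If only rational arithmetic is allowed, this costs an extra factor $\log\log m$ [Cantor and Kaltofen, 1991].

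We start from the top-down test of Bigot *et al.* [2013, Section 4.3], in the following form. For a variable $X$, with parent $Y$ if it has one, let $A_X$ be $0$, $1$, $M_Y$ or $M_Y+1$ according as $f_X$ is the constant $0$, the constant $1$, the identity or the negation. Let $M_X$ be the largest integer at most $A_X$ with parity $\delta_X$. If $M_X=-1$, then $X$ *fails* and the test stops.

**Proposition 5.** *A tree-structured CP-net has a witness if and only if no variable fails.*

*Proof.* In a witness, consecutive flips of $X$ are separated by a flip of $Y$. If $f_X$ is the identity, a flip of $Y$ also precedes the first flip of $X$. By induction and parity, $X$ flips at most $M_X$ times, so $M_X\ge0$.

Conversely, build a word top-down. Insert $X$ at the beginning if its table initially evaluates to $1$. If its table is not constant, also insert it after each of the $M_Y$ flips of $Y$. This gives $A_X$ worsening flips, of which we keep the first $M_X$. □

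The proof below separates the entries of a sequence that lie near a boundary from those that can be advanced by one convolution. This device is known from stencil computations [Ahmad *et al.*, 2021]. We combine it with the standard decomposition of a tree into long paths.

**Theorem 3.** *For a tree-structured PCP-net, $p_{\mathcal N}(o\succ o')$ can be computed in time $O(n+k\log^2k)$.*

*Proof.* **Reduction to $6k$ variables.** After pruning, every leaf is in $D$, and every junction outside $D$ has at least two children. There are thus at most $2k$ junctions and at most $2k$ chains.

Relays never fail. In a chain, $M_{R_\ell}$ is $0$ if the chain is blocked, and is $M_{R_0}$ otherwise. For $\ell\ge1$ we can therefore replace $R_1,\dots,R_\ell$ by one relay. Its table is the identity with probability $\prod_i(\alpha_i+\beta_i)$, and the constant $0$ otherwise. This takes time $O(n)$ and leaves at most $6k$ variables.

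**A recurrence.** Say that $X$ has *level* $j$ if $M_X=2j+\delta_X$. Failure is level $-1$. Let $\alpha_X$ and $\beta_X$ be the probabilities that $f_X$ is the identity and the negation. Let $\gamma_X$ be the probability that $f_X$ is a constant at least $\delta_X$, in which case $X$ has level $0$.

For an edge $Y\to X$, put $s_X=\delta_X(1-\delta_Y)$ and $s'_X=\delta_Y(1-\delta_X)$. If $Y$ has level $j$, the identity gives $X$ level $j-s_X$, and the negation gives it level $j+s'_X$.

Let $g_X(j)$ be the probability that no proper descendant of $X$ fails when the level of $X$ is set to $j\ge0$. All sequences are taken to be zero at negative indices. By independence, for $j\ge0$,
$$g_Y(j)=\prod_{X\in\mathsf{ch}(Y)}h_X(j),\qquad h_X(j)=\alpha_Xg_X(j-s_X)+\beta_Xg_X(j+s'_X)+\gamma_Xg_X(0).\tag{3}$$
By Proposition 5, the answer is the product of $\gamma_Xg_X(0)$ over the roots $X$.

A sequence has *length $L$* if it is constant on $[L,\infty)$. It is then stored as $L+1$ numbers. By induction from (3), $g_X$ has length $H_X$, the height of $X$, where leaves have height $0$.

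**Long paths.** Let each non-leaf $Y$ select a child $X$ of greatest height. The selected edges partition the variables into paths, each ending at a leaf. With $Z$ ranging over the other children of $Y$, put
$$e_Y=\prod_Zh_Z,\qquad\omega_Y=1+\sum_Z(H_Z+1).$$
The path starting at $Z$ has $H_Z+1$ variables, so $\sum_Y\omega_Y\le12k$.

We process each path after those hanging from it, so the sequences $g_Z$ are available. The sequence $e_Y$ has length $\omega_Y$. Multiplying its factors in order of increasing length computes it in $O(\omega_Y)$ operations.

By (3), $g_Y=T_Yg_X$ for the linear operator
$$(T_Yg)(j)=e_Y(j)\bigl(\alpha_Xg(j-s_X)+\beta_Xg(j+s'_X)+\gamma_Xg(0)\bigr)\qquad(j\ge0).$$
We call $\omega_Y$ its *weight*. This operator has two properties.

- **(A)** It maps a sequence of length $L$ to one of length $L+\omega_Y$, in $O(L+\omega_Y)$ operations.
- **(B)** If $g$ vanishes on $[0,\omega_Y]$, then $(T_Yg)(j)=e_Y(\omega_Y)\bigl(\alpha_Xg(j-s_X)+\beta_Xg(j+s'_X)\bigr)$ for all $j$.

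For (B), both sides vanish when $j<\omega_Y$, and $e_Y$ is constant from $\omega_Y$ on. On such sequences, $T_Y$ is thus convolution with a kernel $P_Y$ supported in $\{-1,0,1\}$.

**Evaluating a path.** We must apply the operators of the path, from the bottom up, to the sequence that equals $1$ on $j\ge0$. For an interval $I$ of consecutive operators, let $T_I$ be their composition, $W_I$ their total weight, and $P_I$ the convolution of their kernels. Each kernel shortens an initial run of zeros by at most one, and every weight is at least one. Repeated use of (B) therefore shows that $T_Ig=P_I*g$ whenever $g$ vanishes on $[0,W_I]$.

We evaluate $T_Ig$ recursively. A single operator is applied directly. Otherwise, split $I$ into a lower half $I_1$ and an upper half $I_2$. Write $g=g^-+g^+$, where $g^-$ agrees with $g$ on $[0,W_I]$ and is zero elsewhere. By linearity,
$$T_Ig=T_{I_2}(T_{I_1}g^-)+P_I*g^+.$$

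Suppose $g$ has length $L$. Then $P_I*g^+$ has length $O(L+W_I)$ and is obtained from one polynomial product of that degree. By (A), the result $T_Ig$ can be stored with length $L+W_I$. In particular, both recursive calls receive sequences of length $2W_I+1$, whatever $L$ is.

Let $W$ be the weight of the whole path. Charge to $I$ the computation of $P_I=P_{I_1}*P_{I_2}$ and the nonrecursive work of its two calls. This charge is $O(W_I\log(2W))$. The initial call has $L=0$, so its own work is $O(W\log(2W))$. The intervals at one depth of the recursion are disjoint, and the depth is $O(\log(2W))$. The path therefore costs $O(W\log^2(2W))$. The weights of all paths sum to at most $12k$, which proves the theorem. □

### 4.4 The Deterministic Case

For ordinary CP-nets, the construction is a kernelization. On multitrees it applies to an NP-complete problem [Boutilier *et al.*, 2004].

**Theorem 4.** *A dominance query on an acyclic CP-net $N$ can be transformed in time $O(|N|)$ into an equivalent query with at most $17\rho$ variables. It can therefore be decided in time $O(|N|)+2^{O(\rho)}$. On multitrees of any in-degree, this is $O(|N|)+2^{O(k^2)}$.*

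*Proof.* Prune the net and read off the type of each chain. A short form is never longer than the chain it replaces, so the net of Proposition 4 is built in linear time. Then search its graph of worsening flips. □

### 4.5 Hardness Results

The networks built in the #P-hardness proof of Bigot *et al.* [2013, Theorem 4] are multitrees of in-degree at most four. So the dependence on $k$ in item 3 of Theorem 1 cannot be polynomial unless $\mathrm{FP}=\#\mathrm P$. We add two further limits. The first shows that some restriction on the structure is needed.

**Theorem 5.** *Computing $p_{\mathcal N}(o\succ o')$ is #P-hard on acyclic PCP-nets with $k=2$ and at most two parents per variable.*

*Proof.* Counting the models of a monotone 2-CNF formula $\varphi$ on $m$ variables is #P-hard [Valiant, 1979]. Write $\varphi$ as a circuit of binary AND and OR gates. The net has the following variables:

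- a root $S$ with table $1$;
- for each input of the circuit, a child $I_i$ of $S$, with $f_{I_i}(1)=0$ and $f_{I_i}(0)=\xi_i$, a fair random bit;
- for each gate, a variable whose parents and table are those of the gate;
- a child $T$ of the output gate, with the identity as its table.

Let $D=\{S,T\}$. By monotonicity and induction on time, an input or gate can take the value $1$ only if it evaluates to $1$ under $\xi$. So a witness requires $\varphi(\xi)=1$.

Conversely, suppose $\varphi(\xi)=1$. Flip the true inputs and gates in topological order, then $T$, then $S$. Finally, flip the same inputs and gates back, in the same order. This is a witness. Hence $\varphi$ has $2^mp_{\mathcal N}(o\succ o')$ models. □

The second limit accounts for the double exponential in item 2 of Theorem 1.

**Theorem 6.** *Computing $p_{\mathcal N}(o\succ o')$ is #P-hard on polytrees with $k=O(\log|\mathcal N|)$. An algorithm for polytrees with running time $2^{2^{o(k)}}|\mathcal N|^{O(1)}$ would compute every #P function, on inputs of size $L$, in time $2^{L^{o(1)}}$.*

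*Proof.* Counting the independent sets of a bipartite graph is #P-hard [Provan and Ball, 1983]. We may assume that both sides have $m$ vertices. Let $E$ be the edge set, and let $r=\max(2,\lceil\log_2m\rceil)$. Choose distinct vectors $\sigma_1,\dots,\sigma_m\in\{0,1\}^{2r}$, each with exactly $r$ ones.

Take a variable $X\notin D$ with $4r$ parents. Each parent is a root, lies in $D$, and has table $1$. With fair random bits $\xi_i$ and $\eta_j$, set
$$f_X(\sigma_i,\mathbf 0)=\xi_i,\qquad f_X(\sigma_i,\sigma_j)=1\ \text{ for }(i,j)\in E,\qquad f_X(\mathbf 1,\sigma_j)=\eta_j.$$
All other entries are $0$. Append a path $X\to Z_1\to\dots\to Z_5$ of identities, with target values $1,0,1,0,1$. This polytree has size polynomial in $m$, and $k=4r+3$.

An identity flips at most as often as its parent. Along the appended path the parities alternate, so a witness must flip $X$ at least six times. Conversely, if $X$ flips six times, each $Z_i$ can copy the first $6-i$ flips of its parent.

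The parents of $X$ flip once each, in any order. Their assignment follows an increasing path through the cube. The table $f_X$ can equal $1$ only at Hamming weights $r$, $2r$ and $3r$, which are not adjacent and lie strictly between $0$ and $4r$. So $X$ can flip six times exactly when some increasing path visits three points
$$(\sigma_i,\mathbf 0)\le(\sigma_{i'},\sigma_{j'})\le(\mathbf 1,\sigma_j)$$
at which $f_X=1$. The inequalities force $i=i'$ and $j=j'$. A witness therefore exists exactly when $\xi_i=\eta_j=1$ for some $(i,j)\in E$.

It follows that the graph has $4^m(1-p_{\mathcal N}(o\succ o'))$ independent sets. Since $k=O(\log m)$, the hypothetical algorithm would count them in time $2^{m^{o(1)}}$. Polynomial-time reductions preserve a bound of this form. □

## 5 Conclusion

Fixed-parameter tractability of probabilistic dominance extends from trees to every acyclic network in which few directed paths join the variables that distinguish the two outcomes. This includes all multitrees, with the original parameter $k$. On trees, the exponential factor in the original bound can be replaced by an additive term $O(k\log^2k)$.

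All these results concern binary variables, since the arguments rely on parity. We also leave open whether the term $2^{O(k^2)}$ for multitrees of bounded in-degree can be lowered to $2^{O(k)}$.
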